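# From Equitable to Egalitarian Sequences of Committees: The Factor d/2 and Its Conditional Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much committees must grow before an egalitarian committee sequence can be found efficiently. Let each agent nominate in at most $d$ levels. If committees of size $k$ can satisfy every agent *at least* once, then linear programming does so with size about $dk$. We show that if they can satisfy every agent *exactly* once, then size $(d/2+\varepsilon)k$ suffices to satisfy everyone at least once. This holds for $d\ge3$ and any fixed number of levels, in randomized polynomial time.

For a large constant number of levels, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove lower bounds. The factor $d/2$ is optimal under the Rich 2-to-1 Games Conjecture with perfect completeness. Under the Unique Games Conjecture, it is optimal up to an additive $1/2$, and exactly optimal for algorithms that tolerate a few exceptional agents. Our results extend to higher scores and to Hitting Set: an exact hitting set of cost $k$ lets us find a hitting set of cost $(d/2+\varepsilon)k$ when edges have size at most $d$.

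## 1 Prologue

Deltl, Fluschnik, and Bredereck [9] study elections with $n$ agents, $m$ candidates, and $\tau$ levels. In each level, every agent nominates at most one candidate, and a committee is elected. The *score* of a committee is the number of nominations its members receive in that level. The score of an agent is the number of her successful nominations.

Their two problems ask for committees of size at most $k$ and score at least $x$. The *egalitarian* problem GCSE requires agent scores of at least $y$. The *equitable* problem QCSE requires agent scores of exactly $y$.

They discovered that, for two levels, QCSE is polynomial-time solvable while GCSE is NP-hard. From three levels on, both are NP-hard. Is the advantage of equitability then an accident of two levels? We show that it persists once committees may grow.

**Example 1.** Three friends plan three days with one activity per day. Friend $j$ wants activity $j$ every day. The average of the six equitable plans gives weight $1/3$ to each activity on each day. The standard rounding rule elects everything of weight at least $1/3$, which means three activities per day. Now perturb the weights by symmetric noise that keeps each friend's total equal to one. Every friend still has a weight of at least $1/3$, but each weight passes this threshold only with probability $1/2$. In expectation, $3/2$ activities per day suffice.

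For fixed integers $1\le z\le y<d$, we consider the following problem.

> **$\alpha$-Augmented GCSE (QCSE)**
> **Input:** A yes-instance of GCSE (QCSE) in which every agent nominates in at most $d$ levels.
> **Task:** Find committees of size at most $\alpha k$ and score at least $x$ that give every agent a score of at least $z$.

An algorithm is *tolerant* if it also handles a given number $b$ of exceptions. That is, if the promised sequence violates the agent constraint for at most $b$ agents, then the output fails only $O(b)$ agents.

**Related Work.** Böhm et al. [2] study rules for egalitarian sequences. Elkind et al. [10] approximate the agents' scores without enlarging committees.

For $y=z=1$, our task is a Hitting Set problem with one budget per level. Threshold rounding gives the factor $d$ [13]. This is optimal for Hitting Set under the Unique Games Conjecture (UGC) [14]. Lovász [15] obtained $d/2$ for $d$-partite hypergraphs with a single budget, which is also optimal under the UGC [11]. His gain comes from shifting cost between the $d$ parts. Ours uses no such partition. We know of no earlier general improvement on $d$ from the promise of an exact solution.

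Without a size objective, exact promises are known to help in promise constraint satisfaction, through linear equations [4] and semidefinite programming [5]. Raghavendra [19] shows that, under the UGC, a semidefinite program is optimal for every constraint satisfaction problem. His theorem does not give the optimal factor explicitly, and it does not cover perfect completeness or several budgets. Braverman et al. [6] derive hardness with perfect completeness from rich 2-to-1 games [7] for connected test distributions. Ours is not connected, since any $d-1$ of its coordinates determine the last. We credit further techniques where we use them.

**Our Contributions.** Table 1 lists our factors. For every fixed $\tau$, each is achieved up to $\varepsilon$ by a tolerant randomized polynomial-time algorithm (Theorem 2).

| Promised agent score | Returned agent score | Factor |
|---|---|---|
| at least $y$ | at least $z$ | $\alpha_G=\frac{d-z+1}{y-z+1}$ |
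| exactly $y$ | at least $z\ge2$ | $\alpha_Q=\frac{d-z+1}{y-z+1}$ |
| exactly $y$, where $d\ge3y$ | at least $z=1$ | $\alpha_Q=\frac{d}{2y}$ |

*Table 1: Committee-size factors. The last row is the main result.*

For a sufficiently large constant $\tau$, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the following hold.

- All three factors are optimal under the Rich 2-to-1 Games Conjecture with perfect completeness (Theorem 1).
- Under the UGC, all three are optimal among tolerant algorithms (Theorem 1).
- Under the UGC, the last factor is optimal up to an additive $1/2$ among all algorithms (Corollary 1).

For $y=1$, the factors are $d$ and $d/2$. These equal one at $d=1$ and $d=2$, respectively, the numbers of levels at which tractability ends in [9]. Theorem 3 gives the corresponding result for weighted Hitting Set.

Our algorithms apply when $d=\tau$. Our lower bounds do not, as they need $\tau$ large compared with $d$.

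## 2 Preliminaries and Basic Observations

An *item* is a pair of a level and a candidate. We write $\Phi$ for the standard normal distribution function.

**Rich games.** A *rich 2-to-1 game* is a distribution over edges $(u,v,\pi)$ of a bipartite graph, where $\pi\colon[N]\to[N/2]$ is two-to-one. For each $u$, the fibres of a random edge at $u$ must form a uniformly random perfect matching of $[N]$. A labeling $L$ satisfies an edge if $\pi(L(u))=L(v)$. The *value* is the largest probability with which a labeling satisfies a random edge.

Let $R(\zeta,s)$ be the statement that, for some constant $N$, distinguishing value at least $1-\zeta$ from value at most $s$ is NP-hard. Braverman, Khot, and Minzer [7] proved that the UGC is equivalent to $R(\zeta,s)$ holding for all $\zeta,s>0$. The *Rich 2-to-1 Games Conjecture with perfect completeness* asserts $R(0,s)$ for all $s>0$ [6, 7]. Every game has value at least $2/N$, so small $s$ forces large $N$.

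**Biased Fourier analysis.** We identify subsets of $[N]$ with indicator vectors and equip them with the $p$-biased product measure. Put $\sigma^2=p(1-p)$. The operator $P_\gamma$ averages a function after resampling each coordinate with probability $\gamma$. Define
$$D_\ell g(S)=g(S\cup\{\ell\})-g(S\setminus\{\ell\}),\qquad \mathrm{Inf}^\gamma_\ell g=\|P_\gamma D_\ell g\|_2^2 .$$
We use the following standard facts [18].

- **(F1)** $P_\gamma$ is self-adjoint and multiplies $\hat g(W)$ by $(1-\gamma)^{|W|}$. We have $D_\ell P_\gamma=(1-\gamma)P_\gamma D_\ell$. Influences are nonincreasing in $\gamma$, and $\sum_\ell\mathrm{Inf}^\gamma_\ell g\le\|g\|_2^2/(\sigma^2\gamma)$.
- **(F2)** If $h$ ignores coordinate $\ell$, then $\mathbb E[g(S)(\mathbf 1_{\ell\in S}-p)h(S)]=\sigma^2\langle D_\ell g,h\rangle$.
- **(F3)** (Hypercontractivity.) There is $q=q(p,\gamma)\in(2,3]$ with $\|P_\gamma h\|_q\le\|P_{\gamma/2}h\|_2$ for all $h$.

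A set is *even* if its size is even, and $\mathrm{ev}$ denotes the indicator of even sets. For even $N$, we have $\mathbb E\,\mathrm{ev}=\frac12(1+(1-2p)^N)\ge\frac12$.

**Pseudo-distributions.** Consider a feasible system of constant-degree polynomial inequalities in Boolean variables $X_e$. A sum-of-squares pseudo-distribution of any constant degree that satisfies the system can be computed in polynomial time; see [1, 20]. Its means $p_e=\tilde{\mathbb E}X_e$ lie in $[0,1]$. Its covariance matrix is positive semidefinite with diagonal $p_e(1-p_e)$. Conditioning on a variable preserves the constraints and lowers the degree by two.

The computation has exponentially small error. We condition only constantly often, on events of probability bounded away from zero, and our rounding has constant slack. We therefore ignore this error.

**Basic Observations.** Sort the items of each level by nonincreasing number of nominations. Given weights $p_e\in[0,1]$, write $p(Q)=\sum_{e\in Q}p_e$. The *fractional score* of a level is the sum of its items' nomination counts, weighted by $p$.

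**Observation 1.** *(i) If a committee contains at least $p(P)$ items of every prefix $P$, then its score is at least the fractional score. (ii) From any set $Q$ of items of one level, we can select $\lceil p(Q)\rceil$ items that include at least $p(Q\cap P)$ items of every prefix $P$.*

*Proof.* Part (i) is summation by parts. For (ii), scan $Q$ and select an item whenever the ceiling of the running weight increases. ∎

**Proposition 1.** *For fixed $\tau$ and $\varepsilon>0$, $(\alpha_G+\varepsilon)$-Augmented GCSE has a tolerant polynomial-time algorithm.*

*Proof.* If $k$ is below a suitable constant, try all sequences. Otherwise, let $p(a)$ denote the total weight of agent $a$'s nominations. By linear programming, find weights with level sums at most $k$, fractional scores at least $x$, and $\sum_a\max\{0,y-p(a)\}\le yb$.

Fix $r$ slightly below $1/\alpha_G$. Elect all items of weight at least $r$, and apply Observation 1(ii) to the others. Each committee has size at most $k/r+1$ and score at least $x$. An agent of score below $z$ has $p(a)\le z-1+(d-z+1)r<y$. Hence there are $O(b)$ such agents. ∎

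## 3 Intractability

In this section we allow $d>2y$ in the last row of Table 1.

**Theorem 1.** *Fix $1\le z\le y<d$ and $\varepsilon>0$. Consider GCSE with $\alpha=\alpha_G$, or QCSE with $\alpha=\alpha_Q$ (where $d>2y$ if $z=1$). There are constants $\tau$ and $\delta>0$ with the following property. Under the UGC, for every $\zeta>0$, it is NP-hard to distinguish the following cases on instances with $\tau$ levels, $x=0$, and $d$ nominations per agent.*

- *(Yes) Some committees of size at most $k$ meet the agent constraint for all but $\zeta n$ agents.*
- *(No) Any committees of total size at most $(\alpha-\varepsilon)k\tau$ leave at least $\delta n$ agents with score below $z$.*

*Under the Rich 2-to-1 Games Conjecture with perfect completeness, this also holds for $\zeta=0$.*

We first analyze a test and then give the reduction.

### 3.1 More Than Half Is Enough

Let $d\ge3$ and $1\le y<d$. Let $\mu$ be a distribution whose support consists of all $\omega\in\{0,1\}^d$ with exactly $y$ ones. Denote its means by $p_i$, its standard deviations by $\sigma_i$, and its covariance matrix by $\Gamma$. The kernel of $\Gamma$ is spanned by the all-ones vector.

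Draw $N$ independent *columns* from $\mu$. The rows form sets $S_1,\dots,S_d\subseteq[N]$ that cover every element exactly $y$ times.

**Proposition 2.** *Let $h\in(0,1)^d$ satisfy $\sum_i\sigma_i\Phi^{-1}(h_i)>0$. There are $\delta_0,\gamma_0,\eta_0>0$ such that the following holds for all large even $N$. Let $g_1,\dots,g_d\colon2^{[N]}\to[0,1]$ vanish on odd sets. Suppose that, under the $p_i$-biased measure, $\mathbb E g_i\ge h_i/2$ and $\mathrm{Inf}^{\gamma_0}_\ell g_i\le\eta_0$ for all $i,\ell$. Then $\mathbb E\prod_ig_i(S_i)\ge\delta_0$.*

In particular, for uniform $\mu$, a low-influence family containing noticeably more than half of the even sets by measure contains many exact $y$-fold covers.

The condition on $h$ comes from the Ehrhard–Borell inequality [3]. The potential below is inspired by Neeman and Paouris's proof of that inequality [17]. We apply it coordinate by coordinate, following De, Mossel, and Neeman [8].

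**Lemma 1.** *For $h$ as in Proposition 2, there are $c>0$ and a nondecreasing $C^3$ function $J\colon[0,1]^d\to[0,1]$ such that:*

1. *$J(h)>0$.*
2. *If $J(\xi)>0$, then $\xi_i\ge c$ for all $i$, and $\xi_i+\xi_j\ge1+c$ for some $i\ne j$.*
3. *$\sum_{i,j}\Gamma_{ij}\,\partial_i\partial_jJ(\xi)\,s_is_j\ge0$ for all $\xi$ and all $s\in\mathbb R^d$.*

*Proof.* Define
$$\phi(t)=\Phi^{-1}((1-\eta)t),\qquad H(\xi)=\sum_i\sigma_i\phi(\xi_i)-\eta,$$
with $\eta>0$ so small that $H(h)>0$. On $(0,1]$, the function $\phi$ is bounded above and tends to $-\infty$ at zero. Hence $\Omega=\{H\ge0\}$ is a compact subset of $(0,1]^d$. For an integer $K\ge4$ chosen below, put $J=(H/\max H)^K$ on $\Omega$ and $J=0$ elsewhere. This function is nondecreasing and $C^3$, and it satisfies (1).

For (2), let $\xi\in\Omega$ and write $\phi_i=\phi(\xi_i)$. Compactness bounds all $\xi_i$ away from zero. Suppose $\phi_1\ge\phi_2\ge\cdots$, so that $\phi_1>0$. Since $\omega_1=y-\sum_{i>1}\omega_i$, we have $\sigma_1\le\sum_{i>1}\sigma_i$. If $\phi_1+\phi_2\le0$, then
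$$\sum_i\sigma_i\phi_i\le\phi_1\Big(\sigma_1-\sum_{i>1}\sigma_i\Big)\le0,$$
contradicting $H(\xi)\ge0$. Thus $\phi_1+\phi_2>0$, that is, $\xi_1+\xi_2>1/(1-\eta)$.

For (3), we may assume $H(\xi)>0$. Use $\phi''=\phi\cdot(\phi')^2$ and substitute $t_i=\sigma_i\phi'(\xi_i)s_i$. The form in (3) becomes a positive multiple of
$$(K-1)\,t^\top\Gamma t+H\sum_i\sigma_i\phi_it_i^2 .$$
If $t$ is a unit vector with $t^\top\Gamma t=0$, then its entries are equal, and
$$\sum_i\sigma_i\phi_it_i^2=(H+\eta)/d\ge\eta/d.$$
By compactness of $\Omega$ and of the unit sphere, some $K_0$ therefore satisfies $K_0\,t^\top\Gamma t+\sum_i\sigma_i\phi_it_i^2\ge0$ for all $\xi\in\Omega$ and all $t$. Take $K\ge1+K_0\max H$. ∎

Equitability forbids adding noise to the test, so we add noise only in the analysis. Choosing among geometrically spaced noise rates follows Håstad [12]. Using correlation bounds to control the high-degree part follows Mossel [16].

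*Proof of Proposition 2.* Choose $\beta<1$ such that $\beta h$ still satisfies the hypothesis. Apply Lemma 1 to $\beta h$, and put $j_0=J(\beta h)$. We choose a large integer $R$, then a small $\eta_0$, and then take $N$ large.

*Step 1: Choosing the noise rate.* Obtain $S'=(S'_i)_i$ from $S=(S_i)_i$ by redrawing each column from $\mu$ with probability $\gamma$. Then $S'$ has the same law as $S$. Put
$$X_i=\mathbb E[g_i(S_i')\mid S]=P_\gamma g_i(S_i).$$
For $I\subseteq[d]\setminus\{i\}$ with $|I|\le d-2$, put
$$Y_{i,I}=\mathbb E[g_i(S'_i)\mid S,(S'_j)_{j\in I}].$$

Under $\mu$, the bits in $I$ do not always determine $\omega_i$, since $\omega_i$ can be swapped with another bit outside $I$. Hence the conditional mean of $(\omega_i-p_i)/\sigma_i$ given these bits has second moment at most $1-c_0$. Here $c_0\in(0,1)$ depends only on $\mu$.

For a column of $S'$ under the conditioning in $Y_{i,I}$, the corresponding second moment is at most $1-c_0\gamma$. This holds even if we are also told whether the column was redrawn.

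Define $V_i(t)=\sum_W\hat g_i(W)^2(1-t)^{|W|}$, which is nonincreasing with values in $[0,1]$. Since columns are independent, the conditional means of distinct Fourier characters are orthogonal. Thus
$$\mathbb E(Y_{i,I}-X_i)^2=\mathbb EY_{i,I}^2-\mathbb EX_i^2\le V_i(c_0\gamma)-V_i(2\gamma).$$
The right-hand sides telescope over the rates $\gamma=(c_0/2)^j$, $j=1,\dots,R$. So one of these rates satisfies
$$\mathbb E|Y_{i,I}-X_i|\le\sqrt{d/R}\qquad\text{for all }i,I.\tag{1}$$
Fix this rate, and set $\gamma_0=\frac12(c_0/2)^R\le\gamma/2$.

The function $2\,\mathrm{ev}-1$ is a product of $N$ signs, one per column, none of which is determined by the conditioning. As $N\to\infty$, it follows that $\mathbb E[\mathrm{ev}(S_i')\mid S,(S'_j)_{j\in I}]\to1/2$ in $L^2$. Also, $P_\gamma\mathrm{ev}\to1/2$ uniformly. Since $g_i\le\mathrm{ev}$, we have $2\beta X_i\in[0,1]$ for large $N$.

*Step 2: Applying the potential.* Reveal the columns of $S$ in order, and follow the martingale of conditional means of $2\beta(X_1,\dots,X_d)$. When column $\ell$ turns out to be $\omega$, coordinate $i$ changes by $s_i(\omega_i-p_i)$. Here $s_i$ is the conditional mean of $2\beta D_\ell P_\gamma g_i$ given the earlier columns.

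In the Taylor expansion of $J$, the linear term has mean zero. The quadratic term has nonnegative mean by Lemma 1(3). The remainder is $O(\sum_i|s_i|^3)$.

Take $q$ from (F3), valid for all $p_i$ and all $R$ rates. Since $|D_\ell g_i|\le1$,
$$\mathbb E|s_i|^3\le8\|P_\gamma D_\ell g_i\|_q^q\le8\big(\mathrm{Inf}^{\gamma_0}_\ell g_i\big)^{q/2}.$$
Summing over $\ell$, and using (F1) and the monotonicity of $J$, gives
$$\mathbb EJ(2\beta X)\ge j_0-O\big(\eta_0^{q/2-1}/\gamma_0\big)\ge j_0/2$$
for small $\eta_0$. By Lemma 1(2), after renumbering, the event
$$\mathcal E=\{X_i\ge c/2\text{ for all }i,\ \text{ and }X_1+X_2\ge(1+c)/2\}$$
has probability at least $j_0/d^2$. This event depends only on $S$.

*Step 3: Removing the noise.* Abbreviate $g_i'=g_i(S_i')$. If $\prod_{i\ge3}g_i'>0$, then $S'_3,\dots,S'_d$ are even. As $yN$ is even, $S_1'$ and $S_2'$ then have the same parity. For either parity, $g_1'g_2'\ge g_1'+g_2'-\mathrm{ev}(S_1')$. Therefore
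$$\mathbb E\prod_ig_i'\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\,\big(g_1'+g_2'-\mathrm{ev}(S_1')\big)\prod_{i\ge3}g_i'\Big].$$

Condition on $S,S_3',\dots,S_d'$, and use Step 1 to replace the parenthesis by $X_1+X_2-\frac12$. Next, for $i=d,\dots,3$, condition on $S,S_3',\dots,S_{i-1}'$ and use (1) to replace $g_i'$ by $X_i$. The other factors are bounded by two in every replacement. We obtain
$$\mathbb E\prod_ig_i'\ge\frac{j_0}{d^2}\Big(\frac c2\Big)^{d-1}-2d\sqrt{d/R}-o(1).$$
The first term does not depend on $R$. Taking $R$ large finishes the proof. ∎

### 3.2 Rich Games Yield Equitable Elections

To *project* an even set $S\subseteq[N]$ at $u$, draw an edge $(u,v,\pi)$ conditioned on $S$ being a union of fibres of $\pi$. Return $(v,T)$, where $T=\pi(S)$.

Suppose that the law of $S$ is invariant under permutations of $[N]$. By richness, the edge then has its unconditioned law. Moreover, $T$ is independent of the edge and is uniform given its size.

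**Construction 1.** Fix $\tau\ge d$ and a rational distribution $\mu$ as in Section 3.1 whose first $d'$ means equal $p$. Let a rich game be given.

*Candidates.* Draw $u$ from the game. Project at $u$ a $p$-biased set conditioned on being even. Let $w(v,T)>0$ be the probability of the result $(v,T)$. Create $\lceil Mw(v,T)\rceil$ candidates, called the *copies* of $(v,T)$.

*Agents.* Generate a random agent as follows.

1. Draw $u$, and draw $(S_1,\dots,S_d)$ conditioned on all sets being even.
2. Project each $S_i$ at $u$ independently, obtaining $(v_i,T_i)$.
3. Draw distinct levels $t_1,\dots,t_d$ uniformly.
4. The agent's $i$th nomination is a uniformly random copy of $(v_i,T_i)$ in level $t_i$.

Only polynomially many agents can arise. Include one of probability $\rho$ exactly $\lceil M'\rho\rceil$ times. ◇

With $M$ and $M'$ large polynomials, the ceilings change all proportions by an arbitrarily small constant. We therefore work with the ideal distributions.

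Given a committee sequence, let $f_v(T)$ be the fraction of pairs (level, copy of $(v,T)$) that are *not* elected. For even $S$, let $g_u(S)$ be the expectation of $f_v(T)$ when $S$ is projected at $u$. For odd $S$, put $g_u(S)=0$.

**Lemma 2.** *For all $\gamma,\eta\in(0,1)$, there is $s_0>0$ such that the following holds for large $N$. If a $\rho$-fraction of the vertices $u$ have a coordinate $\ell$ with $\mathrm{Inf}^\gamma_\ell g_u\ge\eta$, then the game has value at least $\rho s_0$.*

*Proof.* Throughout, $S$ is $p$-biased conditioned on being even, and $(v,T)$ is its projection. Let $\nu$ be the density of $T$ with respect to the $p$-biased measure on subsets of $[N/2]$. For $|T|=j$, Stirling's formula gives
$$\nu(T)\le2\,\frac{\binom N{2j}}{\binom{N/2}j^2}\cdot\binom{N/2}jp^j(1-p)^{N/2-j}=O(\sqrt N)\cdot O(1/\sqrt N).$$
Thus $F_v=\nu f_v$ takes values in $[0,B]$ for a constant $B=B(p)$.

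Fix $u,\ell$ as in the statement, and put $\psi=P_\gamma P_\gamma D_\ell g_u$. This function is bounded by one and ignores coordinate $\ell$. By (F1) and (F2),
$$\mathbb E\big[f_v(T)(\mathbf 1_{\ell\in S}-p)\psi(S)\big]\ge\sigma^2\eta.\tag{2}$$

Let $\ell'$ be the other element of $\ell$'s fibre. Let $\psi_{\ell'}$ be the average of $\psi$ over coordinate $\ell'$. Then $|\psi-\psi_{\ell'}|\le|D_{\ell'}\psi|$, and (F1) gives $\sum_{j}\|D_j\psi\|_2^2\le1/(\sigma^2\gamma)$.

Given $S$, the element $\ell'$ is uniform among the other elements on $\ell$'s side of $S$. With probability $1-o(1)$, there are $\Omega(N)$ such elements. Hence $\mathbb E|\psi(S)-\psi_{\ell'}(S)|^2=o(1)$. So (2) holds for $\psi_{\ell'}$ with $\eta/2$ in place of $\eta$.

Now fix the edge and consider the function $T\mapsto\psi_{\ell'}(\pi^{-1}(T))$. It ignores coordinate $\pi(\ell)$. It averages a function bounded by one after sending each bit of $T$ through a channel $Q$ that outputs two independent noisy copies. All transition probabilities of $Q$ are at least $\gamma'=(\gamma\min\{p,1-p\})^2$.

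Let $\bar Q$ be the output law of $Q$ on a $p$-biased bit. Then $Q'=(Q-\gamma'\bar Q)/(1-\gamma')$ is a channel. Moreover, $Q$ is the same as resampling with probability $\gamma'$ and then applying $Q'$. Consequently our function equals $P_{\gamma'}\psi'$ for some $\psi'$ that is bounded by one and ignores $\pi(\ell)$.

By (F2) and Cauchy–Schwarz, the modified expectation in (2), conditioned on the edge, is
$$\sigma^2\langle D_{\pi(\ell)}F_v,P_{\gamma'}\psi'\rangle\le\sigma^2\sqrt{\mathrm{Inf}^{\gamma'}_{\pi(\ell)}F_v}.$$
The square root is at most $B$, and its mean over edges at $u$ is at least $\eta/2$. It is therefore at least $\eta/4$ on an $\eta/(4B)$-fraction of these edges.

For each $v$, list the coordinates $j$ with $\mathrm{Inf}^{\gamma'}_jF_v\ge\eta^2/16$. By (F1), these lists have size bounded independently of $N$. Label $u$ by $\ell$, and label $v$ by a random member of its list, if there is one. This satisfies a constant fraction of the edges at $u$ in expectation. ∎

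*Proof of Theorem 1.* We begin with QCSE.

- If $z=1$, take $\mu$ uniform and $d'=d$. Then $\alpha p=1/2$.
- If $z\ge2$, take $d'=d-z+1$. Let $\mu$ be symmetric in the first $d'$ coordinates, with all other coordinates equal to one with probability close to one. Then $\alpha p$ is arbitrarily close to one.

Apply Construction 1 and set $k=\lceil(p+\varepsilon')m\rceil$ for small $\varepsilon'>0$. Then $(\alpha-\varepsilon)k\le\theta m$ for a constant $\theta$. We have $\theta<1/2$ in the first case and $\theta<1$ in the second.

*(Yes)* Let $L$ satisfy all but a $\zeta'$-fraction of the edges. In every level, elect the copies of all $(v,T)$ with $L(v)\in T$. Their proportion tends to $p$ as $N\to\infty$, so there are at most $k$ of them.

Suppose that all $d$ edges of an agent are satisfied. Then her $i$th nomination succeeds exactly if $L(u)\in S_i$, so her score is exactly $y$. This holds for all but a $d\zeta'$-fraction of the agents. If $\zeta'=0$, it holds for every agent.

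*(No)* Choose $0<h_1=\dots=h_{d'}<1-\theta$, with $h_1>1/2$ in the first case. In the second case, choose the remaining $h_i$ sufficiently close to one. Either way, $\sum_i\sigma_i\Phi^{-1}(h_i)>0$. Take $\delta_0,\gamma_0,\eta_0$ from Proposition 2, and put $c_1=1-\theta-h_1$.

Consider committees of total size at most $\theta m\tau$. The mean of $g_u$ on even sets, averaged over $u$, is at least $1-\theta$. Hence at least a $c_1$-fraction of the vertices $u$ have $\mathbb Eg_u\ge h_1/2$. If the value of the game is small enough, Lemma 2 shows that a $c_1/2$-fraction also have all influences $\mathrm{Inf}^{\gamma_0}_\ell g_u$ below $\eta_0$.

For such $u$, apply Proposition 2 to $g_u$ in the first $d'$ positions and to $\mathrm{ev}$ in the others. This is allowed because, as $N\to\infty$, the mean of $\mathrm{ev}$ tends to $1/2$ and its influences tend to zero. If the levels $t_i$ were independent, the first $d'$ nominations would all fail with probability
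$$\mathbb E\Big[\prod_{i\le d'}g_u(S_i)\ \Big|\ \text{all }S_i\text{ even}\Big]\ge\delta_0.$$
Requiring distinct levels changes probabilities by at most $d^2/\tau$. So a random agent has score at most $d-d'=z-1$ with probability at least $c_1\delta_0/2-d^2/\tau$. Take $\tau\ge4d^2/(c_1\delta_0)$ and $\delta=c_1\delta_0/8$. Neither constant depends on $\zeta$.

For GCSE with $z\ge2$, the same instances work. For GCSE with $z=1$, use the construction for $(d+1,y+1,2)$ and delete every agent's last nomination. Scores of $y+1$ become at least $y$, and the no-case concerns only the first $d$ nominations. The resulting factor is $d/y$. ∎

### 3.3 Removing the Exceptions Costs at Most One Half

**Corollary 1.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $z=1$, $d>3y$, and $\varepsilon>0$. For some constant number of levels, $(\frac d{2y}-\frac12-\varepsilon)$-Augmented QCSE has no randomized polynomial-time algorithm.*

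*Proof.* Use the reduction above with $d-y$ nominations per agent, so that $\alpha=(d-y)/(2y)$. All sets $S_i$ are even exactly if the two halves of the columns have equal parity vectors. This has probability at least $2^{-d}$. Consequently, a random agent nominates any given item with probability $O(1/m)$, with a constant independent of $\zeta$.

Replace the agents by $Km$ independent samples, for a large constant $K$ independent of $\zeta$. Add $y$ levels in which every agent nominates her own new candidate.

*(No)* Apply a Chernoff bound and a union bound over the at most $2^{m\tau}$ sequences. With high probability, every admissible choice in the old levels leaves $\delta Km/2$ sampled agents with score zero. The new levels help at most $y\alpha k$ agents, which is fewer for large $K$.

*(Yes)* From the promised sequence, delete every item nominated by a sampled agent whose score differs from $y$. Now all scores are at most $y$. In expectation, $O(\zeta m)$ items are deleted, and each is nominated by $O(1)$ further agents. For small $\zeta$, with probability at least $9/10$, at most $k=\Omega(m)$ agents have score below $y$. The new levels raise their scores to exactly $y$.

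Outputs can be checked, so an algorithm as in the statement would distinguish the two cases. ∎

## 4 Tractability

**Theorem 2.** *Fix $\tau$, $\varepsilon>0$, and a row of Table 1 with its parameters and factor $\alpha$. The corresponding $(\alpha+\varepsilon)$-augmented problem has a tolerant randomized polynomial-time algorithm that succeeds with probability at least $2/3$.*

Proposition 1 covers the first two rows. It remains to treat QCSE with $z=1$ and $d\ge3y$.

### 4.1 The Right Amount of Noise Halves the Factor

In Example 1, all weights lie on the threshold. In general, too little noise elects weights just above it too often, and too much noise elects weights below it too often. The following noise scale handles both.

**Lemma 3.** *Let $0<r\le1/3$, $\lambda=r/(1-r)$, and $\kappa=\sqrt{2\lambda/\pi}$. If $p\in[0,1]$ and $Z$ is a centered Gaussian of variance $p(1-p)$, then*
$$\Pr[p+\kappa Z\ge r]\le\frac p{2r}.$$

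*Proof.* We may assume $0<p<2r$. Write $p=r(1+t)$ with $|t|<1$. Then $p(1-p)=r(1-r)(1+t)(1-\lambda t)$. The probability equals $(1+F(s))/2$, where
$$s=\frac t{\sqrt{(1+t)(1-\lambda t)}},\qquad F(s)=\int_0^se^{-\pi w^2/4}\,dw .$$
We must show $F(s)\le t$.

If $t\ge0$, then $\lambda\le1/2$ gives $(1+t)(1-\lambda t)\ge1$. Hence $F(s)\le s\le t$.

For $t<0$, we use that, for all $|t|<1$ and $0\le\lambda\le1$,
$$\frac s{\sqrt{1+s^2}}=\frac t{\sqrt{1+(1-\lambda)t(1+t)}}\le t.\tag{3}$$
By oddness, it remains to show $F(w)-w/\sqrt{1+w^2}\ge0$ for $w\ge0$. This difference vanishes at zero and at infinity. Its derivative has the sign of $\frac32\ln(1+w^2)-\frac\pi4w^2$, which is first positive and then negative, by concavity in $w^2$. So the difference is nonnegative. ∎

### 4.2 All Levels Can Be Served at Once

Lemma 3 bounds expected sizes. To bound all sizes simultaneously, we reduce correlations by conditioning, as in [1, 20].

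*Proof of Theorem 2.* Choose $r<y/d$ such that $\alpha_0=1/(2r)\le d/(2y)+\varepsilon/2$. Let $\kappa<1$ be as in Lemma 3, and put $\beta=\varepsilon/10$. If $k<2/\beta$, try all sequences. So assume $k\ge2/\beta$.

The probability in Lemma 3 is $o(p)$ as $p\to0$. Choose $p_0\in(0,r)$ so that it is at most $\beta p/(10\tau)$ for $p<p_0$. Finally, let $\eta>0$ be a sufficiently small constant.

*Relaxation.* Introduce a Boolean variable $X_e$ for each item. Impose the committee size and score constraints, together with
$$\sum_a\Big(\sum_{e\in E_a}X_e-y\Big)^2\le d^2b,$$
where $E_a$ is the set of items nominated by agent $a$. The promised sequence satisfies this system. Compute a pseudo-distribution of degree $2\lceil\tau/\eta\rceil+6$, with means $p_e$ and covariance matrix $\Gamma$. Call an item *light* if $p_e<p_0$, *heavy* if $p_e\ge2r$, and *medium* otherwise.

*Conditioning.* Conditioning on $X_e$ increases $\sum_{e'}p_{e'}^2$ by $\sum_{e'}\Gamma_{ee'}^2/\Gamma_{ee}$ on average over the two values of $X_e$. While this increase exceeds $\eta k$ for some medium item $e$, condition on the value that gives the larger sum. Then update $p$, $\Gamma$, and the three classes. Since $\sum_{e'}p_{e'}^2\le\tau k$, this stops after at most $\tau/\eta$ rounds.

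*Rounding.* Draw a centered Gaussian vector $Z$ with covariance $\Gamma$. Call $e$ *marked* if $p_e+\kappa Z_e\ge r$. In each level, elect:

1. all heavy items;
2. every medium item with $Z_e/\sqrt{\Gamma_{ee}}\ge-\Phi^{-1}(\alpha_0p_e)$, an event of probability $\alpha_0p_e$;
3. all marked light items;
4. the items selected by applying Observation 1(ii) to the light items;
5. the first $\lceil2\beta k\rceil$ items not yet elected, or all of them if fewer remain.

By Lemma 3, rule 2 elects every marked medium item. Thus all marked items are elected.

*Agent scores.* Put $Y_a=\sum_{e\in E_a}(p_e+\kappa Z_e)$. An agent without a marked item has $Y_a\le dr<y$. Since $\kappa<1$,
$$\sum_a\mathbb E(Y_a-y)^2\le\sum_a\tilde{\mathbb E}\Big(\sum_{e\in E_a}X_e-y\Big)^2\le d^2b.$$
With probability at least $9/10$, at most $10d^2b/(y-dr)^2$ agents therefore have score zero.

*Concentration.* By Markov's inequality, with probability at least $9/10$, at most $\beta k$ light items are marked in total.

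A level has at most $k/p_0$ medium items, each with $\Gamma_{ee}\ge p_0/3$. Let $\rho_{ee'}$ be the correlation of $Z_e$ and $Z_{e'}$. For each medium $e$, the stopping rule gives
$$\sum_{e'\text{ medium}}\rho_{ee'}^2\le3\eta k/p_0 .$$
Threshold events of two jointly Gaussian variables have covariance at most the absolute value of their correlation. By Cauchy–Schwarz, the number of items elected by rule 2 in any fixed prefix thus has variance at most $\sqrt{3\eta}\,k^2/p_0^2$.

The expectation of this number is at most $\alpha_0k$. For each multiple of $\beta k$, consider the shortest prefix whose expectation reaches it, if there is one. Also consider the whole level. This gives at most $\tau(\alpha_0/\beta+2)$ prefixes altogether. For small $\eta$, Chebyshev's inequality shows that, with probability at least $9/10$, all their counts are within $\beta k$ of their expectations. In that case, the count in *every* prefix is at least its expectation minus $2\beta k$.

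*Committee sizes and scores.* The three events above hold together with probability at least $7/10$. Assume that they do.

In each level, rules 1 to 5 elect at most
$$\alpha_0p(\text{heavy})+\big(\alpha_0p(\text{medium})+\beta k\big)+\beta k+\big(p(\text{light})+1\big)+(2\beta k+1)$$
items. This is at most $(\alpha_0+5\beta)k\le(d/(2y)+\varepsilon)k$.

Before rule 5, every prefix $P$ contains at least $p(P)-2\beta k$ elected items. Rule 5 either fills $P$ or adds at least $2\beta k$ items to it. By Observation 1(i), every committee has score at least $x$. ∎

## 5 Epilogue

With $d\ge3$ nominations per agent and constantly many levels, knowing that everyone can be satisfied exactly once lowers the committee-size factor from $d$ to $d/2$. Under the stated conjectures and for enough levels, this is the whole gain. The gain disappears as soon as the output must satisfy every agent twice.

**Other Variants.** Deltl et al. [9] suggest a single budget $\sum_t|C_t|\le k$. For $x=0$, this is a Hitting Set problem on the items. Here we can allow costs and drop the restrictions on $\tau$ and on $d/y$.

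**Theorem 3.** *Fix $1\le y<d$ and $\varepsilon>0$. Consider hypergraphs with edges of size at most $d$ and nonnegative vertex costs. Suppose that some vertex set of cost at most $k$ meets every edge in exactly $y$ vertices. Then a hitting set of cost at most $(\max\{1,\frac d{2y}\}+\varepsilon)k$ can be found in randomized polynomial time.*

*If $d>2y$ and the Rich 2-to-1 Games Conjecture with perfect completeness holds, then finding one of cost at most $(\frac d{2y}-\varepsilon)k$ is NP-hard.*

*Proof.* The lower bound follows from Theorem 1, whose no-case bounds only the total size.

For the algorithm, discard vertices of cost above $k$. Compute a pseudo-distribution for the edge equations and the cost bound. Define $p$ and $Z$ as before, without conditioning. On every edge, the $p_e$ sum to $y$ and the $Z_e$ sum to zero.

Take $r$ slightly below $\min\{1/2,y/d\}$, and put $\lambda=r/(1-r)$. Let $R$ be the length of an independent standard Gaussian vector in the plane. Select $e$ if $p_e+\sqrt\lambda\,Z_e/R\ge r$. On each edge these quantities sum to $y>dr$, so every edge is hit.

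The height of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Hence an independent standard Gaussian $G$ satisfies
$$\Pr[G/R\le s]=\tfrac12\big(1+s/\sqrt{1+s^2}\big).$$
For $0<p_e<2r$ and $s$ as in Lemma 3, this is the probability of selecting $e$. By (3), it is at most $p_e/(2r)$, and this bound is trivial for other $p_e$. The expected cost is thus at most $k/(2r)$. Markov's inequality and repetition finish the proof. ∎

In dual terms, let every element of a set system lie in at most $d\ge2$ sets. If there is a *partition* of cost $k$, then a *cover* of cost $(d/2+\varepsilon)k$ can be found in randomized polynomial time.

**Outlook.** We leave three questions open. Is $\tau/2$ optimal for $y=1$ when $d=\tau$? What is the right factor for per-level budgets when $d<3y$? Can the additive $1/2$ in Corollary 1 be removed using only the UGC?

## References

[1] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.

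[2] P. Böhm, R. Bredereck, T. Fluschnik. Properties of egalitarian sequences of committees: Theory and experiments. arXiv:2508.14439.

[3] C. Borell. Inequalities of the Brunn–Minkowski type for Gaussian measures. *Probab. Theory Related Fields*, 2008.

[4] J. Brakensiek, V. Guruswami. Promise constraint satisfaction: Algebraic structure and a symmetric Boolean dichotomy. *SIAM J. Comput.*, 2021.

[5] J. Brakensiek, V. Guruswami, S. Sandeep. SDPs and robust satisfiability of promise CSP. STOC 2023.

[6] M. Braverman, S. Khot, N. Lifshitz, D. Minzer. An invariance principle for the multi-slice, with applications. FOCS 2021.

[7] M. Braverman, S. Khot, D. Minzer. On rich 2-to-1 games. ITCS 2021.

[8] A. De, E. Mossel, J. Neeman. Majority is stablest: Discrete and SoS. STOC 2013.

[9] E. M. Deltl, T. Fluschnik, R. Bredereck. Algorithmics of egalitarian versus equitable sequences of committees. IJCAI 2023. arXiv:2306.14850.

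[10] E. Elkind, T. Y. Neoh, N. Teh. Temporal elections: Welfare, strategyproofness, and proportionality. arXiv:2408.13637.

[11] V. Guruswami, S. Sachdeva, R. Saket. Inapproximability of minimum vertex cover on k-uniform k-partite hypergraphs. *SIAM J. Discrete Math.*, 2015.

[12] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

[13] D. S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.*, 1982.

[14] S. Khot, O. Regev. Vertex cover might be hard to approximate to within 2−ε. *J. Comput. Syst. Sci.*, 2008.

[15] L. Lovász. On minimax theorems of combinatorics. *Matematikai Lapok*, 1975.

[16] E. Mossel. Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.*, 2010.

[17] J. Neeman, G. Paouris. An interpolation proof of Ehrhard's inequality. *Geometric Aspects of Functional Analysis*, 2020.

[18] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

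[19] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.

[20] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
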